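\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}

\title{\bf When Is the Division of Assets Monotone?\\
Team Blotto Games on Two Equal Battlefields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a budget is shared among agents who randomize independently, the way it is shared
affects what they can guarantee together. We study this effect in the team Colonel Blotto
game of Paarporn, Chandan, Alizadeh and Marden. Two players with total budget $B$ face an
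enemy with budget $E>B$ on two equally valued battlefields. Those authors proved, on every
second interval of a partition of the ratios $B/E>3/4$, that the team's security value is
not monotone in the smaller player's share. We decide monotonicity for all ratios outside
the interval $(2/3,15/22)$, which has length $1/66$. Below $2/3$ the value is monotone, and
we find it in closed form. It is non-monotone at $2/3$, just above $2/3$, and at every
ratio from $15/22$ up to $1$. We also characterize the budgets for which the value returns
to its centralized level after leaving it, and we list all divisions attaining that level
when the fractional part of $B/(E-B)$ is below $1/2$. Finally, every division secures
$2-E/B$, and this bound is tight up to a cubic error as $B/E\to1$.
\end{abstract}

\section{Introduction}

The operator of a multi-agent system must often hand out resources before the agents act.
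Against an adversary the agents need to randomize, and without a shared source of
randomness they must do so independently. The division of resources then determines which
joint strategies are available. It is natural to ask whether the operator should always
concentrate as much as possible in one agent.

Paarporn, Chandan, Alizadeh and Marden \cite{PCAM} posed this question for a Colonel Blotto
game on two battlefields. Two players hold budgets $B_1\le B_2$ with $B_1+B_2=B$, and their
allocations are added and compared with those of an enemy holding $E>B$. The main theorem
of \cite{PCAM} is that the team's security value $V_d^*(B_1)$ need not be monotone on
$[0,B/2]$. Its proof covers the ratios $B/E\in(\frac{m-1}{m},\frac{m}{m+1})$ with $m\ge4$
even. It shows that the value falls below the centralized value and later returns to it.
The remaining ratios were left open.

Our main result decides the question, for battlefields of equal value, at every ratio
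$B/E<1$ outside $(2/3,15/22)$. The value is monotone when $B/E<2/3$. It is non-monotone when
$B/E=2/3$ and when $B/E\ge15/22$. Non-monotonicity also holds in a right neighborhood of
$2/3$. We do not settle the rest of the interval $(2/3,15/22)$.

This extension cannot be obtained just by finding more divisions that attain the
centralized value. We determine exactly when the value returns to that level, and for
infinitely many intervals of ratios it never does. On those intervals one must compare
divisions that are all suboptimal. Our main tool is a weighted inequality for the sum of two
bounded independent random variables. It also gives the exact value for $B/E<2/3$, and the
asymptotic value of the worst division as $B/E\to1$.

\medskip\noindent\textbf{Related works:}
The centralized two-battlefield game was solved by Gross and Wagner \cite{GW}, and its
equilibria were described by Macdonell and Mastronardi \cite{MM}. See \cite{PM} for a recent
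survey of Blotto games. Teams whose members randomize independently are studied in
\cite{vSK,SV}. We know of no result on the present division problem beyond \cite{PCAM}.

The problem is related to loading dice so that their total is uniform. The exact solutions
go back to Krasner and Ranulac \cite{KR} and Raikov \cite{Rai}; see also Gasarch and Kruskal
\cite{GK} and Morrison \cite{Mor}, whose classification we quote. Lewis \cite{Lew} treated
the continuous uniform law. Approximately uniform totals are studied by Asgarli et al.\
\cite{AHOW} and by Metya and Mukherjee \cite{MeMu}, and Gaitan and Madrid \cite{GM} minimize
the largest atom of a convolution on the discrete cube. Those three papers concern lattice
variables, whereas the players here may use arbitrary real allocations. From this
literature we borrow digit splitting, a family of alternating geometric weights, and the
comparison of cross terms with end terms by the arithmetic--geometric mean inequality.

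\section{Model}

\subsection{The centralized game}

Let $0<B<E$. The game is invariant under scaling, so throughout we choose units in which
$E-B=1$. We write
\[
 B=m-1+r,\qquad m=\lfloor B\rfloor+1,\qquad 0\le r<1 .
\]
In the original units, $r$ is the fractional part of $B/(E-B)$. The ratios $B/E=2/3$ and
$B/E=15/22$ correspond to $B=2$ and $B=2+1/7$.

Each battlefield is worth $1$ and goes to the larger allocation, with ties shared equally.
Suppose Blotto sends a random amount $S\in[0,B]$ to the first battlefield and the enemy
sends $e\in[0,E]$. Both send the remainder to the second. Blotto's expected payoff is
\begin{equation}\label{eq:payoff}
 1-\tfrac12\PP(e-1\le S<e)-\tfrac12\PP(e-1<S\le e).
\end{equation}
Define the concentration
\[
 Q(S)=\sup_{t\in\mathbb R}\PP(t<S<t+1).
\]
A half-open unit interval also has probability at most $Q(S)$, by Fatou's lemma applied to
slightly shifted open intervals. Hence the infimum of \eqref{eq:payoff} over $e$ is
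$1-Q(S)$. Since $[0,B]\subset[0,m)$, we have $Q(S)\ge1/m$, with equality for the uniform
law on $\{0,\dots,m-1\}$. The \emph{centralized security value} is therefore
\[
 V^*=1-1/m .
\]
Our $m$ is the partition index of \cite{PCAM} unless $B$ is an integer. In that case it is
larger by one, as the tie rule requires.

\subsection{The team game}

Two players with budgets $a$ and $b$ choose independent random variables $X\in[0,a]$ and
$Y\in[0,b]$. The team sends $S=X+Y$ to the first battlefield. Put
\[
 N(a,b)=\max_{X,Y}\frac1{Q(X+Y)} .
\]
The maximum exists because the set of pairs of laws is weakly compact and $Q$ is weakly
lower semicontinuous. The function $N$ is nondecreasing in each argument. The
\emph{distributed security value} is
\[
 V_d^*(B_1)=1-\frac1{N(B_1,B-B_1)},\qquad 0\le B_1\le B/2 .
\]
Thus $V_d^*(B_1)\le V^*$. Equality holds for $B_1\le r$, since the second player can then
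play the uniform law on $\{0,\dots,m-1\}$ alone.

\subsection{An example and discussion}

\begin{example}
Let $B=7/3$, so that $m=3$ and $r=1/3$. Take $B_1=1$, let $X$ be uniform on
$\{0,\frac13,\frac23,1\}$, and let $Y$ be uniform on $\{0,\frac43\}$. Then $S$ is uniform on
eight points with spacing $1/3$, and the team secures $5/8$. This is less than $V^*=2/3$.
Theorem~\ref{thm:recover} will show that no $B_1>r$ attains $V^*$ in this game.
Nevertheless, Lemma~\ref{lem:dip} will show that $V_d^*(B_1)<5/8$ for $8/9<B_1<1$. So the
value can rise again without returning to $V^*$.
\end{example}

\section{Main results}

Say that $V_d^*$ has a \emph{dip} if $V_d^*(a)<V_d^*(a')$ for some $0<a<a'\le B/2$. Since
$V_d^*$ is largest at $0$, it is non-monotone exactly when it has a dip.

\begin{theorem}\label{thm:main}
Let $0<B<E$.
\begin{enumerate}
\item[(i)] If $B/E<2/3$, then $V_d^*$ is nonincreasing on $[0,B/2]$. It vanishes
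identically if $B/E<1/2$. If $1/2\le B/E<2/3$, it equals $1/2$ on $[0,r]$, and
\[
 V_d^*(B_1)=\frac{k-1}{2k},\qquad k=\Big\lfloor\frac{B_1}{B_1-r}\Big\rfloor+1,
 \qquad r<B_1\le B/2 .
\]
\item[(ii)] If $B/E\ge15/22$, then $V_d^*$ is not monotone.
\item[(iii)] There is $\varepsilon_0>0$ such that $V_d^*$ is not monotone for
$2/3\le B/E<2/3+\varepsilon_0$.
\end{enumerate}
\end{theorem}

\begin{remark}
By (i) and (iii), $2/3$ is the smallest ratio at which monotonicity fails. The only
undecided games with $B<E$ have $m=3$ and $0<r<1/7$.
\end{remark}

The next theorem describes when the centralized value is attained. Consider a factorization
$m=k_1\cdots k_s$ into ordered integer factors $k_i\ge2$, with place values
$w_i=k_1\cdots k_{i-1}$. Let $A_m$ be the set of all sums
\[
 \sum_{i\in I}(k_i-1)w_i,\qquad I\subseteq\{1,\dots,s\},
\]
over all such factorizations. In particular $A_1=\{0\}$, and $A_m=\{0,m-1\}$ for prime $m$.

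\begin{theorem}\label{thm:recover}
Let $0<B<E$.
\begin{enumerate}
\item[(i)] If $r<1/2$, then $V_d^*(B_1)=V^*$ if and only if $B_1\in A_m+[0,r]$.
\item[(ii)] For arbitrary $r$, some $B_1\in(r,B/2]$ satisfies $V_d^*(B_1)=V^*$ if and only
if $m$ is composite, or $m\ge3$ and $r\ge1/2$.
\end{enumerate}
\end{theorem}

Proposition~1 of \cite{PCAM} gives sufficiency in (i) for the elements $k-1\in A_m$ with
$k\mid m$. Part (ii), applied to an odd prime $m$, shows that (i) cannot be extended to any
$r\ge1/2$. Our last theorem bounds the depth of all dips.

\begin{theorem}\label{thm:worst}
If $1/2\le B/E<1$, then, in units with $E-B=1$,
\[
 1-\frac1B\ \le\ \inf_{B_1}V_d^*(B_1)\ \le\ V_d^*(B/2)\ <\ 1-\frac1B+\frac4{B^3}.
\]
\end{theorem}

We first normalize optimal strategies (Lemma~\ref{lem:span}) and construct the team
strategies we need (Proposition~\ref{prop:strat}). These prove Theorem~\ref{thm:recover}.
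We then prove the weighted inequality (Lemma~\ref{lem:key}), which solves the case $m=2$ and
yields Theorem~\ref{thm:worst}. Lemmas~\ref{lem:dip}--\ref{lem:small} give the strict upper
bounds needed for prime $m$. The proof of Theorem~\ref{thm:main} closes the section.

\begin{lemma}\label{lem:span}
Let $a+b=B$ and $N=N(a,b)$. There is an optimal pair with $0,a\in\supp X$ and
$0,b\in\supp Y$. Call such a pair \emph{spanning}, and put $\sigma(\cdot)=N\,\PP(S\in\cdot)$.
\begin{enumerate}
\item[(a)] For an integer $\ell\ge1$, every half-open interval of length $\ell$, and every
interval of smaller length, has $\sigma$-mass at most $\ell$.
\item[(b)] $\sigma[0,j+r]\ge N-(m-1-j)$ for $j=0,\dots,m-1$.
\item[(c)] If $j\ge1$ is an integer, $0<\varepsilon\le1$ and $j-\varepsilon<a<j$, then
$\sigma[0,\ell-\varepsilon]<\ell$ for every integer $\ell\ge j$.
\item[(d)] If $r<a<1$, then $N<m$.
\end{enumerate}
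\end{lemma}

\begin{proof}
Take an optimal pair and translate $X$ so that $\min\supp X=0$. If $\max\supp X=a_0<a$, add
to $X$ an independent variable uniform on $\{0,a-a_0\}$. Adding an independent variable
cannot increase $Q$, so the pair stays optimal. Treat $Y$ in the same way.

Part (a) follows from $Q(S)=1/N$. Part (b) follows by applying (a) to $(j+r,B]$. For (c),
note that $a=a+0\in\supp S$. Hence $\sigma(j-\varepsilon,j)>0$, and so
$\sigma[0,j-\varepsilon]<\sigma[0,j)\le j$. Now add
$\sigma(j-\varepsilon,\ell-\varepsilon]\le\ell-j$. Part (d) is (c) with $j=1$,
$\varepsilon=1-r$ and $\ell=m$.
\end{proof}

The \emph{reflection} $(a-X,b-Y)$ of a spanning pair is again spanning.

\begin{proposition}\label{prop:strat}
The following bounds hold.
\begin{enumerate}
\item[(a)] $N(\alpha,m-1-\alpha)\ge m$ for every $\alpha\in A_m$.
\item[(b)] $N(1,m-\frac32)\ge m$ for every odd $m\ge3$.
\item[(c)] $N(n,n+\frac1D)\ge2n+\frac2D$ for all positive integers $n$ and $D$.
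\item[(d)] $N(1,1)\ge\frac94$, $N(1,3)\ge\frac92$, and $N(1,m-2)>m-\frac23$ for every odd
$m\ge7$.
\item[(e)] $N(a,b)\ge a+b$ whenever $a+b\ge1$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $\xi_i$ be independent and uniform on $\{0,\dots,k_i-1\}$. Take
$X=\sum_{i\in I}w_i\xi_i$ and $Y=\sum_{i\notin I}w_i\xi_i$. Their sum is uniform on
$\{0,\dots,m-1\}$.

(b) Write $m=2n+1$. Give $X$ the unnormalized weights $n,1,n$ at $0,\frac12,1$. For
$i=0,\dots,n$, give $Y$ weight $i$ at $2i-\frac12$ and weight $n-i$ at $2i$. The weights at
$-\frac12$ and $2n$ vanish, so $Y\in[0,m-\frac32]$. The weights of $S$ at
$2i-\frac12,\ 2i,\ 2i+\frac12,\ 2i+1$ are
\[
 ni,\qquad n(n-i)+i,\qquad ni+n-i,\qquad n(n-i).
\]
Adjacent entries of this list have sums $n^2+i$, $n^2+n$ and $n^2+n-i$. The last entry for
$i$ and the first for $i+1$ sum to $n^2+n$. An open unit interval contains at most two
points of $\frac12\mathbb Z$, and they are adjacent. The total weight is $m(n^2+n)$, so
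$Q(S)\le1/m$.

(c) Take $X$ uniform on $\{0,\frac1D,\dots,n\}$ and $Y$ uniform on $\{0,n+\frac1D\}$. Then
$S$ is uniform on $2(nD+1)$ points with spacing $1/D$.

(d) We use the alternating geometric weights that also appear, apart from their last
coordinate, in \cite[Section~3.2]{MeMu}. Let $m\ge3$ be odd and $0<\rho<1$. Give $X$ weights
$1,\rho$ at $0,1$. Give $Y$ weight $(1-(-\rho)^{j+1})/(1+\rho)$ at $j=0,\dots,m-2$. Then $S$
has weight $1$ at each of $0,\dots,m-2$, and weight
\[
 \gamma=\frac{\rho(1-\rho^{m-1})}{1+\rho}<1
\]
at $m-1$. Hence $N(1,m-2)\ge m-1+\gamma$. For $m=3$ and $\rho=\frac12$ we get
$\gamma=\frac14$. For $m\ge7$ and $\rho=\frac23$ we get
$\gamma\ge\frac25(1-\frac{64}{729})>\frac13$. For $N(1,3)$, take instead $X$ uniform on
$\{0,\frac12,1\}$ and $Y$ uniform on $\{0,\frac32,3\}$.

(e) This is the classical splitting of the uniform law; see \cite{Lew}. Write
$a/(a+b)=\sum_{i\in I}2^{-i}$ with $I\subseteq\{1,2,\dots\}$, and let $\xi_i$ be independent
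fair bits. Take $X=(a+b)\sum_{i\in I}2^{-i}\xi_i$ and $Y=(a+b)\sum_{i\notin I}2^{-i}\xi_i$.
Then $S$ is uniform on $[0,a+b]$.
\end{proof}

We quote the classification of dice with uniform total, due to \cite{KR}, in the form of
\cite[Theorem~5.1]{Mor}. Suppose two independent nonnegative integer variables have a sum
that is uniform on $\{0,\dots,m-1\}$. Then, for some ordered factorization of $m$ and some
$I$, they have the laws used in the proof of Proposition~\ref{prop:strat}(a). In particular,
the largest value of each lies in $A_m$.

\begin{proof}[Proof of Theorem~\ref{thm:recover}]
(i) If $B_1\in[\alpha,\alpha+r]$ with $\alpha\in A_m$, then $B-B_1\ge m-1-\alpha$, and
Proposition~\ref{prop:strat}(a) applies. This direction holds for every $r$.

Conversely, let $a=B_1$, suppose $N=m$, and take a spanning pair. By Lemma~\ref{lem:span},
\[
 j+1\le\sigma[0,j+r]\le\sigma[0,j+1)\le j+1,\qquad j=0,\dots,m-1.
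\]
Thus $S$ is supported on $\mathbb Z+[0,r]$, and $\lfloor S\rfloor$ is uniform on
$\{0,\dots,m-1\}$. The supports of $X$ and $Y$ both contain $0$, so both lie in $\supp S$.
The fractional parts of $X$ and $Y$ therefore add to at most $2r<1$. It follows that
$\lfloor S\rfloor=\lfloor X\rfloor+\lfloor Y\rfloor$. Since
$a\in\supp X\subseteq\mathbb Z+[0,r]$, we have $a-\lfloor a\rfloor\le r$, and the largest
value of $\lfloor X\rfloor$ is $\lfloor a\rfloor$. The classification gives
$\lfloor a\rfloor\in A_m$.

(ii) If $m$ is composite with least prime factor $p$, then $p-1\in A_m$ and
$1\le p-1\le B/2$. So $B_1=p-1$ attains $V^*$. If $m\ge3$ is prime and $r\ge\frac12$, then
$B-1\ge m-\frac32$. So $B_1=1$ attains $V^*$ by Proposition~\ref{prop:strat}(b).

Three cases remain. If $m=1$, the interval $(r,B/2]$ is empty. If $m=2$, it lies in $(r,1)$,
and Lemma~\ref{lem:span}(d) applies. If $m$ is an odd prime and $r<\frac12$, part (i)
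applies with $A_m=\{0,m-1\}$ and $m-1>B/2$.
\end{proof}

We turn to upper bounds on $N$. The enemy will choose among $k$ intervals with geometric
weights, and the ratio of the weights will be tuned to the law of $Y$. Write
$Z_j=1+\lambda+\dots+\lambda^j$, and note that
\begin{equation}\label{eq:Z}
 (1+\lambda)Z_{k-1}=2Z_k-1-\lambda^k .
\end{equation}

\begin{lemma}[Weighted interval inequality]\label{lem:key}
Let $X,Y\in[0,b]$ be independent with $0,b\in\supp Y$, and let $S=X+Y$. Let $k\ge2$, and let
$(t_1,\dots,t_{k-1})$ be a finitely valued random vector independent of $(X,Y)$. Assume one
of the following.
\begin{enumerate}
\item[(A)] For some $h>0$, the vector is a fixed arithmetic progression with step $h$ or
$-h$, contained in $[h,b-h]$.
\item[(B)] For some $s>0$, all possible values of $t_j$ and $b-t_j$ lie in $[s,2s]$.
\end{enumerate}
Put $t_0=+\infty$, $t_k=0$ and $U_j=[t_{j+1},\,b+t_j)$ for $0\le j\le k-1$. Then there is
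$\lambda>0$ such that
\[
 \sum_{j=0}^{k-1}\lambda^j\,\PP(S\in U_j)\ \ge\ \frac{Z_k}{1+\lambda}.
\]
\end{lemma}

\begin{proof}
For $\lambda>0$, choose an independent index $J\in\{1,\dots,k-1\}$ with
$\PP(J=j)=\lambda^{j-1}/Z_{k-2}$, and put $T=t_J$. We first show that both $R=T$ and $R=b-T$
satisfy
\begin{equation}\label{eq:nbu}
 \PP(R>u+v)\le\PP(R>u)\,\PP(R>v),\qquad u,v\ge0 .
\end{equation}
This is the ``new better than used'' property of reliability theory \cite{BP}. It is trivial
if $u$ or $v$ is below the least value $o$ of $R$, so let $u,v\ge o$.

Under (B), the left side is zero. Under (A), we have $R=o+hI$, where $o\ge h$ and $I$ has
geometric weights on $\{0,\dots,k-2\}$. Put $i=\lfloor(u-o)/h\rfloor+1$ and
$l=\lfloor(v-o)/h\rfloor+1$. The right side of \eqref{eq:nbu} is $\PP(I\ge i)\PP(I\ge l)$.
Since $o\ge h$, we have $u+v\ge o+(i+l-1)h$, so the left side is at most $\PP(I\ge i+l)$.
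This is zero if $i>k-2$. Otherwise, given $I\ge i$, the variable $I-i$ has the law of $I$
conditioned on $I\le k-2-i$. Hence $\PP(I\ge i+l\mid I\ge i)\le\PP(I\ge l)$, which proves
\eqref{eq:nbu}.

Inequality \eqref{eq:nbu} also holds with each event $\{R>\cdot\}$ replaced by
$\{R\ge\cdot\}$. This is trivial if $uv=0$, and follows from limits from the left otherwise.

Let $f=\PP(X<T)$ and $g=\PP(Y<T)$. Apply \eqref{eq:nbu} to $T$ at $(u,v)=(X,Y)$. Apply its
non-strict version to $b-T$ at $(u,v)=(b-X,b-Y)$. Taking expectations and using
independence gives
\[
 \PP(S<T)\le fg,\qquad \PP(S\ge b+T)\le(1-f)(1-g).
\]
The number $g$ is continuous in $\lambda$. It stays in a compact subinterval of $(0,1)$,
because $T$ lies in a fixed finite subset of $(0,b)$ and $0,b\in\supp Y$. So some $\lambda>0$
satisfies $g=\lambda/(1+\lambda)$. For this $\lambda$, whatever the value of $f$,
\[
 \PP(S<T)+\lambda\,\PP(S\ge b+T)\le\frac{\lambda}{1+\lambda}.
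\]
Consequently
\[
 \sum_{j=0}^{k-1}\lambda^j\PP(S\notin U_j)
 \le\sum_{j=1}^{k-1}\lambda^{j-1}\big[\PP(S<t_j)+\lambda\PP(S\ge b+t_j)\big]
 \le\frac{\lambda Z_{k-2}}{1+\lambda}.
\]
Subtract this from $Z_{k-1}$ and use $(1+\lambda)Z_{k-1}-\lambda Z_{k-2}=Z_k$.
\end{proof}

\begin{proposition}\label{prop:two}
If $a\le b<1\le a+b$ and $k=\lfloor a/(1-b)\rfloor+1$, then $N(a,b)=2k/(k+1)$.
\end{proposition}

\begin{proof}
Put $h=1-b$, so that $k\ge2$ and $(k-1)h\le a<kh$. Take $X$ uniform on
$\{0,h,\dots,(k-1)h\}$ and $Y$ uniform on $\{0,b\}$. For $0\le i\le k-2$, the outcomes
$(ih,0)$ and $((i+1)h,b)$ have sums exactly $1$ apart. An open unit interval misses one
outcome from each of these $k-1$ disjoint pairs. Hence $Q(S)\le(k+1)/(2k)$.

For the upper bound we may assume $a<kh\le b$. Indeed, if $b<kh$, we increase $b$ to
$k/(k+1)$ and reset $h=1/(k+1)$, which cannot decrease $N$. Take a spanning pair and apply
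Lemma~\ref{lem:key}(A) with $t_j=(k-j)h$. Since $S<b+kh$, we may cut $U_0$ off at $b+kh$.
Every $U_j$ then has length $b+h=1$. By \eqref{eq:Z},
\[
 N(a,b)\le\frac{(1+\lambda)Z_{k-1}}{Z_k}=2-\frac{1+\lambda^k}{Z_k}\le2-\frac2{k+1}.
\]
The last step follows by summing $\lambda^i+\lambda^{k-i}\le1+\lambda^k$ over $0\le i\le k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:worst}]
Here $B\ge1$, and the lower bound is Proposition~\ref{prop:strat}(e). For the upper bound put
$b=B/2$, $\ell=\lfloor b\rfloor+1$, $u=\ell-b\in(0,1]$ and $k=\lfloor b/u\rfloor+1$. Since
$Q(S/\ell)\le\ell Q(S)$, we have $N(b,b)\le\ell N(b/\ell,b/\ell)$. Also
$\frac12\le b/\ell<1$, so Proposition~\ref{prop:two} gives
\[
 N(b,b)\le\frac{2\ell k}{k+1}=B+\frac{2(ku-b)}{k+1}\le B+\frac{2u^2}{\ell}<B+\frac4B .
\]
We used $ku-b\le u$ and $k+1>\ell/u$. Finally, $(B+4/B)^{-1}\ge1/B-4/B^3$.
\end{proof}

The next two lemmas show that, in the cases we need, the guarantee of
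Proposition~\ref{prop:strat}(c) is lost when the first budget drops slightly below $n$. This
happens even though the second budget grows.

\begin{lemma}\label{lem:dip}
Let $n\ge1$ be an integer other than $2$ and $4$, and let $k\in\{2,\dots,6\}$. If
$h,\eta>0$ and $kh+\eta<1$, then
\[
 N(n-\eta,\,n+h)<2n+\frac2{k+1}.
\]
\end{lemma}

\begin{proof}
Take a spanning pair for $a=n-\eta$ and $b=n+h$. If $n$ is odd, let $c=(n-1)/2$. If $n$ is
even, let $c$ be independent and uniform on $\{n/2-1,n/2\}$. In both cases $c$ is an integer
with mean $(n-1)/2$. Put $t_j=c+jh$ for $1\le j\le k-1$.

For odd $n$, condition (A) of Lemma~\ref{lem:key} holds. For even $n$, all $t_j$ and $b-t_j$
lie in $[n/2-1,n/2+1]$. Since then $n\ge6$, condition (B) holds with $s=n/2-1$.

For each value of $c$ we have
\[
 \sigma(U_0)\le2n-c,\qquad
 \sigma(U_j)\le n\quad(1\le j\le k-2),\qquad
 \sigma(U_{k-1})<n+c+1 .
\]
The first bound holds because $U_0=[c+h,\infty)$ and $S<2n+h$. The second holds because
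$U_j$ has length $b-h=n$. The third is Lemma~\ref{lem:span}(c) with $j=n$ and
$\varepsilon=1-kh>\eta$, because $U_{k-1}=[0,n+c+1-\varepsilon)$.

Average these bounds over $c$ and apply Lemma~\ref{lem:key}. For some $\lambda>0$,
\[
 \frac{NZ_k}{1+\lambda}<nZ_{k-1}+\frac{n+1}2\,(1+\lambda^{k-1}).
\]
By \eqref{eq:Z}, this rearranges to
\[
 (N-2n)Z_k<\lambda+\lambda^{k-1}-\frac{n-1}2(1-\lambda)(1-\lambda^{k-1})
 \le\lambda+\lambda^{k-1}.
\]
It remains to check that $P_k=2Z_k-(k+1)(\lambda+\lambda^{k-1})$ is nonnegative. Indeed,
\begin{gather*}
 P_2=2(1-\lambda)^2,\qquad P_3=2(1-\lambda)^2(1+\lambda),\qquad
 P_4=(1-\lambda)^2(2+\lambda+2\lambda^2),\\
 P_5=2(1-\lambda)^2(1+\lambda^3),\qquad P_6=(1-\lambda)^4(2+3\lambda+2\lambda^2).
\end{gather*}
This proves the lemma.
\end{proof}

We will not need $n=4$, since $m=9$ is composite. For $n=2$ we need only $k=2$.

\begin{lemma}\label{lem:five}
If $h,\eta>0$ and $h+\eta<\frac12$, then $N(2-\eta,\,2+h)<\frac{14}3$.
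\end{lemma}

\begin{proof}
Define
\begin{align*}
 \varphi(s)&=\tfrac12\big(\one[s<h]+\one[s<h+1]\big),&
 p(x)&=\tfrac12\big(\one[x<\tfrac12]+\one[x<\tfrac32]\big),\\
 \psi(s)&=\tfrac12\big(\one[s\ge h+\tfrac52]+\one[s\ge h+\tfrac72]\big),&
 q(y)&=\tfrac12\big(\one[y<h+\tfrac12]+\one[y<h+1]\big).
\end{align*}
For $0\le x\le2$ and $0\le y\le2+h$ we claim that
\[
 \varphi(x+y)\le p(x)q(y),\qquad \psi(x+y)\le(1-p(x))(1-q(y)).
\]
There are three cases.
\begin{itemize}
\item If $q(y)=1$, then $\varphi(x+y)\le\varphi(x)\le p(x)$ and $\psi(x+y)=0$.
\item If $q(y)=\frac12$, then $h\le x+y<h+\frac72$, so $\varphi(x+y)$ and $\psi(x+y)$ are at
most $\frac12$. The first is nonzero only if $x<\frac12$, and the second only if
$x>\frac32$.
\item If $q(y)=0$, then $\varphi(x+y)=0$ and $\psi(x+y)\le\psi(x+2+h)=1-p(x)$.
\end{itemize}
Take a spanning pair, and put $f=\EE p(X)$ and $g=\EE q(Y)$. The claim gives
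\[
 \EE\varphi(S)\,\EE\psi(S)\le f(1-f)g(1-g)\le\tfrac1{16}.
\]
On the other hand, $S<4+h$. Parts (a) and (c) of Lemma~\ref{lem:span}, the latter with $j=2$
and $\varepsilon=\frac12-h$, give
\begin{align*}
 N(1-\EE\varphi(S))&=\tfrac12\big(\sigma[h,h+4)+\sigma[h+1,h+4)\big)\le\tfrac72,\\
 N(1-\EE\psi(S))&=\tfrac12\big(\sigma[0,3-\varepsilon)+\sigma[0,4-\varepsilon)\big)<\tfrac72 .
\end{align*}
If $N\ge\frac{14}3$, then $\EE\varphi(S)\ge\frac14$ and $\EE\psi(S)>\frac14$, a
contradiction.
\end{proof}

When $r$ is small, we look for a dip to the left of $B_1=1$ instead. Parts (a) and (c) below
adapt the cross-term argument for loaded dice; see \cite{AHOW} and \cite[Lemma~4.1]{MeMu}.

\begin{lemma}\label{lem:small}
Let $m\ge3$.
\begin{enumerate}
\item[(a)] If $(1+3r)/2<a<1-r$, then $N(a,B-a)\le m-\frac23$.
\item[(b)] If $2r<a<1-r$, then $N(a,B-a)<m-\frac12$.
\item[(c)] There is $r_0>0$ such that, if $m=3$ and $r<r_0$, then $N(a,B-a)<\frac94$ for
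some $a\in(0,1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (a) and (b), take a spanning pair with $b=B-a$, and put $\delta=N-(m-1)$.

(a) Let $p=\PP(X\le r)$, $p'=\PP(X\ge a-r)$, $q=\PP(Y\le r)$ and $q'=\PP(Y\ge b-r)$.
Lemma~\ref{lem:span}(b) with $j=0$, applied to the pair and to its reflection, gives
$Npq\ge\delta$ and $Np'q'\ge\delta$.

The interval $I=[a-r,b+r]$ has length $m-1+3r-2a<m-2$. Together with the disjoint intervals
$[0,1)$ and $(B-1,B]$, it covers $[0,B]$. Since $a+r<1$, the event $\{X\ge a-r,\ Y\le r\}$
forces $S\in I\cap[0,1)$. Likewise $\{X\le r,\ Y\ge b-r\}$ forces $S\in I\cap(B-1,B]$.
Inclusion--exclusion and the arithmetic--geometric mean inequality give
\[
 m-1+\delta=N\le1+(m-2)+1-N(p'q+pq')\le m-2\delta .
\]
Hence $\delta\le\frac13$.

(b) The intervals $[0,r]$ and $[a-r,a]$ are disjoint. Reflecting if necessary, assume
$\PP(X\le r)\le\frac12$. Suppose $\delta\ge\frac12$, and let $\nu(\cdot)=N\,\PP(Y\in\cdot)$.

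Assume that $\nu[0,j)=j$ for some $j\in\{0,\dots,m-1\}$. This is true for $j=0$. By
Lemma~\ref{lem:span}(b),
\[
 j+\tfrac12\le\sigma[0,j+r]\le\nu[0,j)+\tfrac12\nu[j,j+r],
\]
so $\nu[0,j+r]\ge j+1$. Since $a+r<1$,
\[
 j+1\ge\sigma[0,j+1)=\nu[0,j+r]+\int_{(j+r,\,j+1)}\PP(X<j+1-y)\,\nu(dy).
\]
The integrand is positive because $0\in\supp X$. Hence $\nu(j+r,j+1)=0$ and
$\nu[0,j+1)=j+1$. By induction $N\ge\nu[0,m)=m$, contrary to Lemma~\ref{lem:span}(d).

(c) Suppose not. Then there are $r_i\ge0$ with $r_i\to0$ such that
$N(a,2+r_i-a)\ge\frac94$ for all $a\in(0,1)$. For large $i$, take $a_i=1-r_i-1/i$ and a
spanning pair $(X_i,Y_i)$ with sum $S_i$. Lemma~\ref{lem:span}(b) and reflection give
\[
 \PP(S_i\le r_i)\ge\tfrac19,\qquad \PP(S_i\ge2)\ge\tfrac19 .
\]
So the independent events $\{Y_i\le r_i\}$ and $\{X_i\ge a_i-r_i\}$ each have probability at
least $\frac19$. For large $i$, their intersection forces $S_i\in[\frac12,1)$. Therefore
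$\PP(S_i<\frac12)\le\frac49-\frac1{81}$. By reflection, the same bound holds for
$\PP(S_i>\frac32+r_i)$.

Pass to a weakly convergent subsequence. Its limit is an independent pair $X,Y\in[0,1]$
with $Q(S)\le\frac49$. Put $c_j=\PP(S=j)$. The portmanteau theorem gives
$c_0,c_2\in[\frac19,\frac49)$. Moreover,
\[
 c_1\ge\PP(X=0)\PP(Y=1)+\PP(X=1)\PP(Y=0)\ge2\sqrt{c_0c_2}.
\]
It follows that
\[
 1=c_0+c_2-c_1+\PP(0<S\le1)+\PP(1\le S<2)\le(\sqrt{c_0}-\sqrt{c_2})^2+\tfrac89<1,
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) If $m=1$, then $V_d^*=V^*=0$. If $m=2$, then $V_d^*=\frac12$ on $[0,r]$. For
$r<B_1\le B/2$ we have $1-B_2=B_1-r>0$, and Proposition~\ref{prop:two} gives the formula.
The quotient $B_1/(B_1-r)$ is nonincreasing in $B_1$, while $(k-1)/(2k)$ is increasing in
$k$ and less than $\frac12$. So $V_d^*$ is nonincreasing.

(ii) Here $m\ge3$, and $r\ge\frac17$ if $m=3$. Suppose first that $m$ is composite or
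$r\ge\frac12$. The proof of Theorem~\ref{thm:recover}(ii) gives a division $a'\in[1,B/2]$
that attains $V^*$. By Lemma~\ref{lem:span}(d), no $a\in(r,1)$ attains it. This is a dip.

We may now assume that $m=2n+1$ is prime and $r<\frac12$. Then $n\ne4$ and $1\le n\le B/2$.
Four cases remain.
\begin{itemize}
\item Suppose $m\ne5$ and $r\ge\frac17$. Choose $k\in\{2,\dots,6\}$ with
$\frac1{k+1}\le r<\frac1k$. For small $\eta>0$, Lemma~\ref{lem:dip} with $h=r+\eta$ and
Proposition~\ref{prop:strat}(c) with $D=k+1$ give
\[
 N(n-\eta,\,n+r+\eta)<2n+\frac2{k+1}\le N(n,\,n+r).
\]
\item Suppose $m=5$ and $r\ge\frac13$. The same inequalities hold with $k=2$, using
Lemma~\ref{lem:five} in place of Lemma~\ref{lem:dip}.
\item Suppose $m=5$ and $r<\frac13$. Choose $a\in(2r,1-r)$. Lemma~\ref{lem:small}(b) and
Proposition~\ref{prop:strat}(d) give $N(a,B-a)<\frac92\le N(1,B-1)$.
\item Suppose $m\ge7$ and $r<\frac17$. Choose $a\in(\frac{1+3r}2,1-r)$.
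Lemma~\ref{lem:small}(a) and Proposition~\ref{prop:strat}(d) give
$N(a,B-a)\le m-\frac23<N(1,B-1)$.
\end{itemize}
Each case produces a dip.

(iii) If $m=3$ and $r<r_0$, then Lemma~\ref{lem:small}(c) and
Proposition~\ref{prop:strat}(d) give $a\in(0,1)$ with $N(a,B-a)<\frac94\le N(1,B-1)$.
\end{proof}

\section{Examples}

We apply the results to the two instances that were simulated, in an integer version of the
game, in \cite{PCAM}, and to one monotone instance. Budgets in this section are in the
original units.

For $B=36$ and $E=50$ we have $m=3$ and $r=4/7$. The simulation in \cite{PCAM} reached the
centralized value at $B_1=15$, and its authors left the verification open.
Proposition~\ref{prop:strat}(b) supplies the strategy. The first player randomizes uniformly
on $\{0,7,14\}$ and the second on $\{0,21\}$. This secures $V^*=2/3$ for every
$B_1\in[14,15]$. By Lemma~\ref{lem:span}(d), no $B_1\in(8,14)$ does so.

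For $B=42$ and $E=50$ we have $m=6$ and $r=1/4$. It was shown in \cite{PCAM} that the
divisions in $[0,2]\cup[8,10]\cup[16,18]$ attain $V^*$. Theorem~\ref{thm:recover}(i) shows
that there are no others in $[0,21]$.

For $B=30$ and $E=50$, Theorem~\ref{thm:main}(i) gives the whole function. It equals $1/2$
on $[0,10]$ and then descends through infinitely many steps. For instance, it equals $3/7$
at $B_1=12$ and $3/8$ at $B_1=15$.

\section{Conclusion}

We studied a team that is weaker than its enemy on two equally valued battlefields. A more
centralized division is never worse when $B/E<2/3$. It can be strictly worse at $B/E=2/3$,
just above that ratio, and whenever $B/E\ge15/22$. Whether the centralized value can be
regained depends on whether $m$ is composite and on whether $r\ge1/2$. In all cases the team
secures at least $2-E/B$.

Two questions remain. The first is whether non-monotonicity holds throughout $(2/3,15/22)$.
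Our argument stops at $15/22$ because the polynomial $P_k$ in Lemma~\ref{lem:dip} takes
negative values for $k\ge7$. The second is to list all divisions attaining $V^*$ when
$r\ge1/2$, where Proposition~\ref{prop:strat}(b) shows that $A_m+[0,r]$ can be too small.

\end{document}
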